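# On the Cost of Tracking the Mean in Information-constrained Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that exploit a small quadratic variation $Q$ under limited feedback keep a running estimate of the mean loss, usually by reservoir sampling. We ask what keeping track of the mean must cost, in labels and in regret, and find that the answer is an iterated logarithm. For label efficient prediction with horizon $T$, we determine the minimax regret up to absolute constants for every budget $n$ and every $0<Q\le T$. It falls from $Q^{1/3}T^{2/3}$ at one label to $\sqrt{QT}$ at $\Lambda\approx\log_2\log_2(T/Q)$ labels, and is $\sqrt{QT/(n-\Lambda+1)}$ thereafter. For ordinary $K$-armed bandits, we prove that no variation bound can be independent of the horizon. We also reduce the additive term from the known $K\log^2T$ and $K\log T$ to $K\log(1+Q/K)+K\log\log T$, and identify its optimal order for long horizons. The same algorithm handles label efficient bandits, where it narrows a $\sqrt K$ gap left by Mitra and Gopalan to at most $\sqrt{\log K}$.

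## 1 Introduction

Worst-case regret bounds in online learning grow polynomially with the horizon, even when the losses hardly move. Variation bounds replace the horizon by the quadratic variation $Q$ of the losses around their mean. With full information the replacement is complete: the regret is of order $\sqrt Q$ and the horizon disappears (Hazan and Kale, 2010).

Such bounds have since been carried over to limited feedback. Hazan and Kale (2011) treated bandits and introduced reservoir sampling to estimate the mean. Bubeck, Cohen and Li (2018) improved the bandit bound to $O(\sqrt{Q\log K}+K\log^2T)$. Mitra and Gopalan (2019) brought the approach to label efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005), where only $n$ rounds may be observed, and stated the bound $O(\sqrt{QT\log K/n})$.

In these works the observations spent on the mean are a lower-order expense, and in the last they are not charged to the budget. We ask how many of them are necessary. Can a few labels exploit low variation? Is the dependence on $T$ in the bandit bounds real? Our contributions are as follows.

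1. For label efficient prediction, the minimax regret is $\Theta(1+\Phi(n))$, where
$$\Phi(n)=\sqrt{QT}\;\frac{(T/Q)^{1/(2^{n+2}-2)}}{\sqrt{1+(n-\Lambda)_+}},\qquad \Lambda=\log_2\log_2\frac{2T}{Q}.$$
The constants do not depend on the number of experts (Theorems 2 and 7).

2. For multi-armed bandits, write $\lambda=\log\log T$. We obtain regret
$$O\Big(\sqrt{Q\log K}+K+K\log(1+Q/K)+K\min\{\lambda,\sqrt{Q\lambda}\}\Big).$$
When $\log T\ge\log^2K$, the same expression with $\sqrt Q$ as its first term is a lower bound (Theorems 5 and 10). For example, with two arms and $Q=1$, the minimax regret is $\Theta(\sqrt{\log\log T})$. To our knowledge, no earlier lower bound for this problem grows with $T$ at fixed $Q$.

3. For label efficient bandits, Mitra and Gopalan left a gap between $\sqrt{QT/n}$ and $\sqrt{QTK/n}$. We show that each is correct in its own range of $Q$. Between the two ranges, the regret has a plateau at $TK/n$.

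**Problem Setup and Notation.** An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$, with $K\ge2$. In round $t$ the learner picks an arm $i_t$ and decides whether to ask for a label ($d_t=1$) or not ($d_t=0$). The label is $\ell_t$ in *label efficient prediction* and $\ell_{t,i_t}$ in *label efficient bandits*. We require $\mathbb E\sum_td_t\le n$ on every sequence, where $1\le n\le T$. The multi-armed bandit is the second game with $n=T$.

Let $\mu=\frac1T\sum_t\ell_t$, let $i^*$ minimize $\mu_i$, and put $\Delta_i=\mu_i-\mu_{i^*}$. The regret is $\mathbb E\sum_t(\ell_{t,i_t}-\ell_{t,i^*})$. The quadratic variation is $\sum_t\|\ell_t-\mu\|_2^2$, which is at most $\sum_t\|\ell_t-v\|_2^2$ for every vector $v$. We write $\mathcal V_Q$ for the sequences of variation at most $Q$.

The learner knows $T$, $n$ and $Q$, and we assume $0<Q\le T$. The simplex is denoted by $\Omega$, the Bregman divergence of $\mathcal R$ by $D_{\mathcal R}$, and the natural logarithm by $\log$. All implicit constants are absolute.

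## 2 Key Ideas and Algorithms

**Optimistic FTRL.** Our algorithms use optimistic Follow-the-Regularized-Leader (Rakhlin and Sridharan, 2013; see also Chiang et al., 2012). Given loss estimates $\tilde\ell_s$ and a message $m_t$ that predicts the next one, it chooses
$$x_t=\operatorname*{argmin}_{x\in\Omega}\Big\{\Big\langle x,\sum_{s<t}\tilde\ell_s+m_t\Big\rangle+\mathcal R(x)\Big\}.\tag{1}$$

**Growing Blocks.** A label drawn uniformly from a block of length $b$ has root mean square distance at most $\sqrt{Q/b}$ from $\mu$. Trusting it for the next $b'$ rounds costs about $b'\sqrt{Q/b}$. Equalizing these costs gives $b_{j+1}\propto\sqrt{b_j}$. This recursion and its exponents are familiar from stochastic bandits with few switches or batches (Cesa-Bianchi, Dekel and Shamir, 2013; Perchet et al., 2016; Gao et al., 2019). There a batch contains many independent samples. Here a block contains one sample, whose accuracy comes from its random position.

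**Challenges and Our Choice of Regularization.** With bandit feedback, an unexpectedly small loss on an unlikely arm produces a large negative estimate. Bubeck, Cohen and Li control this by adding a log-barrier to the negative entropy, at a price of $K\log T$.

We divide the barrier's job in two. Deviations below $\beta=1/\log T$ need only a barrier of weight $\beta$, which costs $O(K)$. The larger deviations have total size $M$ polynomial in $K$, $Q$ and $\log T$. A shifted barrier handles them while the arm has probability at least $1/M$. Below that level we clip them, and repay the resulting bias with a single bonus.

A log-barrier with a logarithmically small weight appears in Pogodin and Lattimore (2019). Cancelling a bias by a bonus follows Zimmert and Lattimore (2022). To respect the label budget we also add the square-root potential of Audibert and Bubeck (2010).

**Audits in Place of Reservoir Sampling.** The messages are a second source of $\log T$, since refreshing them whenever time doubles costs $K\log T$. We refresh that often only for arms that appear to be within $\beta$ of the best, and these are cheap to play. The other arms are set aside and checked only when the *logarithm* of time doubles.

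| Reference | Multi-armed bandit regret |
|---|---|
| Bubeck, Cohen and Li (2018) | $O(\sqrt{Q\log K}+K\log^2T)$ |
| Ito, Tsuchiya and Honda (2022) | $O(\sqrt{KQ_\infty\log T}+K\log T)$ |
| Zhang (2026) | $O(\sqrt{KQ_{\infty,2}\log(KT)}+K\log(KT))$ |
| Gerchinovitz and Lattimore (2016) | $\Omega(\sqrt Q)$, for $Q$ not too small |
| This work, upper bound, $Q\ge\lambda$ | $O(\sqrt{Q\log K}+K\log(1+Q/K)+K\log\log T)$ |
| This work, lower bound, $Q\ge\lambda$, $\log T\ge\log^2K$ | $\Omega(\sqrt Q+K\log(1+Q/K)+K\log\log T)$ |

*Table 1. Here $Q_\infty\le Q$ and $Q_{\infty,2}\le4Q$ are the variation and the squared path length in the sup norm.*

### 2.1 Main Algorithms

Algorithm 1 collects $r$ sample vectors using $\omega$ labels each. For prediction, $(r,\omega)=(n,1)$. For bandits with $n=rK$, $\omega=K$.

> **Algorithm 1: Growing Blocks**
>
> 1. Set $G=4\Phi(r)$, $\rho=G/\sqrt Q$, $b_1=\min\{G,\rho^2\}$, $b_{j+1}=\rho\sqrt{b_j}$ and $B_j=\max\{\lceil b_j\rceil,\omega\}$.
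> 2. Cut $[T]$ into consecutive blocks $1,\dots,J$ of lengths $L_j=B_j$, except that $1\le L_J\le B_J$.
> 3. In each block $j<J$, collect a vector $g_j$. In prediction, $g_j$ is the label of a uniformly random round of the block. In bandits, assign distinct rounds of the block to the arms uniformly at random, play and query each arm in its round, and let $g_j$ list the results.
> 4. Whenever step 3 does not prescribe the arm, play arbitrarily in block 1, and in block $j\ge2$ draw the arm from
> $$x_j=\operatorname*{argmin}_{x\in\Omega}\Big\{\Big\langle x,\sum_{2\le k<j}L_kg_k+L_jg_{j-1}\Big\rangle+\frac G2\|x\|_2^2\Big\}.$$

Algorithm 2 is a bandit subroutine that runs on losses $y_t$ with given messages $m_t$. Its parameters are $\eta>0$, $M\ge1$ and $\epsilon,\alpha,\beta\in(0,1]$. We put $\gamma=1/M$ and $\mathcal R(x)=\sum_i\psi(x_i)$, where
$$\psi(z)=\frac1\eta z\log z-\frac{14\alpha\sqrt K}{\epsilon}\sqrt z-10\log(z+\gamma)-2\beta\log z.$$

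> **Algorithm 2: Clipped Optimistic FTRL.** In round $t$:
>
> 1. Compute $x_t$ by (1), and set $q_{t,i}=\min\{x_{t,i},\frac\epsilon2(x_{t,i}+\sqrt{x_{t,i}/K})\}$.
> 2. Play $i_t\sim x_t$, and ask for the label with probability $q_{t,i_t}/x_{t,i_t}$.
> 3. Let $\alpha_{t,i}=\alpha$ if $x_{t,i}\ge\gamma$, and $\alpha_{t,i}=\min\{\alpha,\beta\}$ otherwise.
> 4. Let $a_{t,i}=M$ if $t$ is the first round with $x_{t,i}<\gamma$, and $a_{t,i}=0$ otherwise.
> 5. With $\xi_{t,i}=\max\{y_{t,i}-m_{t,i},-\alpha_{t,i}\}$, set
> $$\tilde\ell_{t,i}=m_{t,i}+\frac{\xi_{t,i}}{q_{t,i}}\mathbb 1\{i_t=i,\,d_t=1\}-a_{t,i}.$$

Algorithm 3 supplies the messages. Let $\beta=1/\log T$, let $k_0$ be the least positive integer with $2^{k_0/2}\ge Q/(\beta^2K)$, and set
$$\epsilon=\frac n{2T},\qquad\eta=\sqrt{\frac{\epsilon\log K}{Q}},\qquad\alpha=\min\Big\{1,\sqrt{\frac{\epsilon Q}K}\Big\},\qquad M=19K2^{k_0}.$$
Epoch $k=0,1,\dots$ consists of the next $\tau_k=9K2^k$ rounds. It is called *full* if $k\le k_0$ or $k/k_0$ is a power of two.

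> **Algorithm 3: Audited Bandits.** In epoch $k$, until the game ends:
>
> 1. If $k$ is full, let $S_k=[K]$. Otherwise let $k'$ be the latest full epoch, and let $S_k=\{i:\hat\mu_{k',i}\le\min_j\hat\mu_{k',j}+\beta\}$.
> 2. Assign nine rounds of the epoch to each arm, all distinct, uniformly at random. Let $\hat\mu_{k,i}$ be the median loss of arm $i$ over its nine rounds. For $i\in S_k$, *audit* the arm by playing and querying it in these rounds.
> 3. Give every other round to one continuing copy of Algorithm 2. Use $(y_{t,i},m_{t,i})=(\ell_{t,i},\hat\mu_{k-1,i})$ for $i\in S_{k-1}$, and $(y_{t,i},m_{t,i})=(1,1)$ otherwise.

Epoch 0 consists entirely of audits. The medians of unaudited arms appear only in the analysis.

## 3 Results and Analysis

Both upper bounds start from a standard inequality. All proofs are in the appendices.

**Lemma 1.** *Let $\mathcal R$ be either of the two regularizers above. For every $u\in\Omega$ with $\mathcal R(u)<\infty$, rule (1) satisfies*
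$$\sum_t\langle x_t-u,\tilde\ell_t\rangle\le\mathcal R(u)-\min_\Omega\mathcal R+\sum_t\sup_{z\in\Omega}\big\{\langle x_t-z,\tilde\ell_t-m_t\rangle-D_{\mathcal R}(z,x_t)\big\}.$$

**Theorem 2.** *In label efficient prediction, Algorithm 1 never asks for more than $n$ labels, and its regret on $\mathcal V_Q$ is at most $56\,\Phi(n)+1$.*

Theorem 7 gives a matching lower bound. With one, two and three labels, $\Phi$ has order $Q^{1/3}T^{2/3}$, $Q^{3/7}T^{4/7}$ and $Q^{7/15}T^{8/15}$. For $n\ge\Lambda$ it has order $\sqrt{QT/(n-\Lambda+1)}$. In effect, the first $\Lambda$ labels locate the mean and only the rest count towards the usual rate.

This also qualifies Theorem 4 of Mitra and Gopalan, which is stated for every budget. Its rate is attainable for $n\ge2\Lambda$, apart from an additive constant and without the factor $\sqrt{\log K}$. For $K=2$, $Q=1$ and $n\le\Lambda$, no algorithm attains it as $T\to\infty$.

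## 4 Tracking the Mean with Bandit Feedback

### 4.1 Label Efficient Bandits with Few Labels

One sample of every arm can stand in for a full label.

**Theorem 3.** *In label efficient bandits with $n=rK$ for an integer $r$, Algorithm 1 never asks for more than $n$ labels, and its regret on $\mathcal V_Q$ is at most $56\,\Phi(r)+2n$.*

By Theorem 7, this is optimal whenever $Q\le T/r$ and $n\le\Phi(r)$. The threshold therefore moves from $\Lambda$ labels to $K\Lambda$.

### 4.2 Larger Budgets and Multi-armed Bandits

The next lemma describes what Algorithm 2 needs from its messages. They should have small squared error, and they should rarely overestimate the comparator's loss by more than $\beta$.

**Lemma 4.** *Let $y_t,m_t\in[0,1]^K$ be fixed sequences of length at most $T$. Put $V=\sum_t\|y_t-m_t\|_2^2$ and $W_j=\sum_t(m_{t,j}-y_{t,j}-\beta)_+$. Algorithm 2 asks for a label with probability at most $\epsilon$ in each round, and for every arm $j$,*
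$$\begin{aligned}\mathbb E\sum_t(y_{t,i_t}-y_{t,j})\le{}&\frac{\log K}\eta+\frac{2\eta V}\epsilon+\frac{14\alpha K}\epsilon+\frac V{4\alpha}\mathbb 1\{\alpha<1\}\\&+10K\log\Big(1+\frac MK\Big)+2\beta K\log T+4K+(W_j-M)_+.\end{aligned}$$

Recall that $\lambda=\log\log T$, and define
$$\Psi=\min\Big\{\frac{TK}n,\sqrt{\frac{QTK}n}\Big\}+K+K\log\Big(1+\frac QK\Big)+K\min\{\lambda,\sqrt{Q\lambda}\}.$$

**Theorem 5.** *Let $T\ge16$ and $n\ge\min\{T,20K\log_2T\}$. There is a label efficient bandit strategy whose regret on $\mathcal V_Q$ is*
$$O\Big(\sqrt{QT\log K/n}+\Psi\Big).$$
*For $Q\ge\lambda$ it is Algorithm 3. For $Q<\lambda$ it is Algorithm 3 preceded by a short elimination phase.*

At $n=T$ the first term of $\Psi$ is at most $K$, which gives the multi-armed bandit bound in the introduction. For general $n$, set aside the factor $\sqrt{\log K}$ and the last three terms of $\Psi$. The rate is then

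- $\sqrt{QTK/n}$ for $Q\le TK/n$;
- $TK/n$ for $TK/n\le Q\le TK^2/n$;
- $\sqrt{QT/n}$ for $Q\ge TK^2/n$.

## 5 Lower Bounds

The new lower bounds examine the learner on a *constant* sequence and then change losses that it is unlikely to observe.

**Few Labels.** Call the sequence with every loss equal to $1/2$ the null sequence. A shift of size $\delta$ that starts after round $s$ and lasts forever has variation at most $s\delta^2$, however large $T$ is. The learner must therefore keep looking.

**Lemma 6.** *In either game, suppose a strategy has regret at most $G$ on $\mathcal V_Q$. Let $I=\{s+1,\dots,s+B\}\subseteq[T]$ and $0<\delta\le1/2$ satisfy $\delta^2\min\{s,B\}\le Q$. On the null sequence, any given arm goes unobserved throughout $I$ with probability at most $2G/(\delta B)$.*

**Theorem 7.** *Every label efficient prediction strategy has regret $\Omega(1+\Phi(n))$ on some sequence in $\mathcal V_Q$. If $r$ is an integer with $n\le rK$ and $Q\le T/r$, every label efficient bandit strategy has regret $\Omega(1+\Phi(r))$ on some sequence in $\mathcal V_Q$.*

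**Multi-armed Bandits.** With unlimited labels, looking at a bad arm still costs regret. If the learner looks only $p$ times, the adversary can try to guess those rounds and make the arm good everywhere else. The guess rarely succeeds, but for $p$ below roughly $\log\log T$, a success is costly enough to compensate.

**Lemma 8.** *Let $p\ge0$ be an integer with $(4K(p+1)^2)^{2^p}\le T$, and let $0<\delta\le1/2$ satisfy $4p\delta^2\le Q$. Every bandit strategy has regret at least $\delta(K-1)(p+1)/2$ on some sequence in $\mathcal V_Q$.*

**Lemma 9.** *Let $s_0,J$ be positive integers with $5^Js_0\le T$. Suppose that a bandit strategy has regret less than $s/2$ on $\mathcal V_s$ for each $s=5^ks_0$ with $0\le k<J$. Then its regret on some constant sequence is at least $(K-1)J/4$.*

**Theorem 10.** *Let $T\ge16$, $\log T\ge\log^2K$ and $K\le n\le T$. Every label efficient bandit strategy has regret $\Omega(\sqrt{QT/n}+\Psi)$ on some sequence in $\mathcal V_Q$.*

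Where both apply, Theorems 5 and 10 differ by at most a factor of order $\sqrt{\log K}$. They agree up to absolute constants when $Q\le TK^2/(n\log K)$.

**Parameter-Free Algorithms.** Knowledge of $Q$ is essential for the iterated logarithm. Taking $s_0=\lceil5\sqrt T\rceil$ and $J=\lfloor\log_5(T/s_0)\rfloor$ in Lemma 9 gives the following.

**Corollary 11.** *Let $T$ exceed a suitable absolute constant. If a bandit strategy has regret at most $q/4+\sqrt T$ on $\mathcal V_q$ simultaneously for all $q\le T$, then its regret on some constant sequence is $\Omega(K\log T)$.*

## 6 Conclusion

Tracking the mean of a low-variation sequence costs about $\log_2\log_2(T/Q)$ labels in label efficient prediction. In bandits with a long horizon and known $Q\ge\log\log T$, it costs order $\log\log T$ regret per arm. We have not removed the factor $\sqrt{\log K}$ from Theorem 5, which is also present in the bound of Bubeck, Cohen and Li. The exact additive term when $\log T<\log^2K$ also remains open.

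## Appendix A: Proofs for Growing Blocks

Here and in Appendix C, we write $\nu=T/Q$ and $h=1+(r-\Lambda)_+$. Note that $\Lambda\ge0$ and $2^\Lambda=\log_2(2\nu)$.

**Proof of Lemma 1.** Let $F_t(x)=\langle x,\sum_{s\le t}\tilde\ell_s\rangle+\mathcal R(x)$. First-order optimality of $x_t$ gives, for every $z\in\Omega$,
$$F_{t-1}(z)+\langle z,m_t\rangle\ge F_{t-1}(x_t)+\langle x_t,m_t\rangle+D_{\mathcal R}(z,x_t).$$
Adding $\langle z,\tilde\ell_t-m_t\rangle$ to both sides yields
$$F_t(z)\ge\min F_{t-1}+\langle x_t,\tilde\ell_t\rangle-\big\{\langle x_t-z,\tilde\ell_t-m_t\rangle-D_{\mathcal R}(z,x_t)\big\}.$$
Minimize over $z$, sum over $t$, and bound the last minimum by the value at $u$. ∎

**Proof of Theorems 2 and 3.** *The budget.* The recursion has solution $b_j=\rho^2\min\{1,Q/G\}^{2^{1-j}}$. We claim that $\sum_{j\le r+1}b_j\ge T$. This gives $J\le r+1$, so at most $r\omega=n$ labels are used.

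If $r\le\Lambda$, then $G\ge\Phi(r)=Q\nu^{1/(2-2^{-r})}\ge Q$. Hence $b_{r+1}=Q(G/Q)^{2-2^{-r}}\ge T$.

If $r>\Lambda$, then $\nu^{1/(2^{r+2}-2)}\le\sqrt2$, so $G/Q\le4\sqrt{2\nu}$. Also $\rho^2\ge16T/h$. For $j-1\ge\Lambda$,
$$b_j\ge\rho^2\big(4\sqrt{2\nu}\big)^{-2^{-\Lambda}}\ge\frac{\rho^2}{4\sqrt2}\ge\frac{2T}h.$$
There are $r-\lceil\Lambda\rceil+1\ge\max\{1,h-1\}\ge h/2$ such indices $j\le r+1$. The claim follows.

*The regret.* Since $b_j\le\rho^2$, the claim implies $\rho^2\ge T/(r+1)\ge\omega/2$. Using $B_j\le2\max\{b_j,\omega\}$, we obtain
$$B_j\le4\rho^2,\qquad B_{j+1}^2\le4\max\{\rho^2b_j,\omega^2\}\le8\rho^2B_j.$$

Let $Q_j$ be the sum of $\|\ell_t-\mu\|_2^2$ over block $j$. For the analysis, let $g_J$ be the exact average loss of the last block. Each $g_j$ is independent of the earlier samples, has the block average as its mean, and satisfies $\mathbb E\|g_j-\mu\|_2^2\le Q_j/L_j$. Thus, for $j\ge2$,
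$$L_j^2\,\mathbb E\|g_j-g_{j-1}\|_2^2\le2L_jQ_j+\frac{2B_j^2}{B_{j-1}}Q_{j-1}\le8\rho^2Q_j+16\rho^2Q_{j-1}.$$
These terms sum to at most $24\rho^2Q=24G^2$.

Apply Lemma 1 to blocks $2,\dots,J$ with $u=e_{i^*}$. The supremum for block $j$ is at most $L_j^2\|g_j-g_{j-1}\|_2^2/(2G)$. Playing $x_j$ throughout these blocks therefore has regret at most $G/2+12G$. The first block costs at most $B_1\le G+\omega$. With bandit feedback, the prescribed plays add at most $n$. Substituting $G=4\Phi(r)$ finishes the proof. ∎

## Appendix B: Proofs for Section 4.2

**Proof of Lemma 4.** The query probability is $\sum_iq_{t,i}\le\epsilon$, because $\sum_i\sqrt{x_{t,i}/K}\le1$.

We apply Lemma 1 with $u=(1-1/T)e_j+\mathbf 1/(KT)$. The regularizer is minimized at the uniform distribution. Treating its four terms separately gives
$$\mathcal R(u)-\min\mathcal R\le\frac{\log K}\eta+\frac{14\alpha K}\epsilon+10K\log\Big(1+\frac MK\Big)+2\beta K\log T.\tag{2}$$

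*Stability.* Write $\psi=\psi_1+\psi_2$ with $\psi_2(z)=-4\log(z+\gamma)$. Enlarge the supremum in Lemma 1 to the positive orthant, so that it splits over coordinates. Fix $t$ and $i$, drop these subscripts, and put $g=(\xi/q)\mathbb 1\{i_t=i,d_t=1\}$. This coordinate contributes at most $Z_1+Z_2$, where
$$Z_1=\sup_{z>0}\{(x-z)g-D_{\psi_1}(z,x)\},\qquad Z_2=\sup_{z>0}\{(z-x)a-D_{\psi_2}(z,x)\}.$$

Since $7(1-2^{-1/2})>2$,
$$\psi_1'(2x)-\psi_1'(x)\ge\frac{2\alpha\sqrt K}{\epsilon\sqrt x}+\frac{6x}{(x+\gamma)(2x+\gamma)}+\frac\beta x.$$
The right side is at least $-g$, as we check in three cases.

- If $q<x$, then $q\ge\frac\epsilon2\sqrt{x/K}$, so the first term is at least $\alpha/q\ge-g$.
- If $q=x\ge\gamma$, the second term is at least $1/x\ge-g$.
- If $q=x<\gamma$, clipping ensures that $\beta/x\ge-g$.

The concave function defining $Z_1$ is therefore nonincreasing for $z\ge2x$. On $(0,2x]$ we have $\psi_1''\ge1/(2\eta x)$, so
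$$Z_1\le\sup_z\Big\{(x-z)g-\frac{(z-x)^2}{4\eta x}\Big\}=\eta xg^2.$$
Let $\mathbb E_t$ denote expectation given the past. As $q\ge\epsilon x/2$ and $|\xi|\le|y-m|$,
$$\mathbb E_tZ_1\le\frac{2\eta}\epsilon(y-m)^2.\tag{3}$$

If $a=0$, then $Z_2=0$. Otherwise $a=1/\gamma$ and $x<\gamma$. With $w=(z+\gamma)/(x+\gamma)$, we have $za\le2w$ and $D_{\psi_2}(z,x)=4(w-1-\log w)$. Hence
$$xa+Z_2\le\sup_{w>0}\{4-2w+4\log w\}=4\log2<3.\tag{4}$$
This case occurs at most once for each arm.

*Bias.* Put $\bar y_t=m_t+\xi_t$. Then $y_t\le\bar y_t\le\mathbf 1$ coordinatewise, and $\mathbb E_t\tilde\ell_t=\bar y_t-a_t$. Lemma 1, (3) and (4) give
$$\mathbb E\sum_t\langle x_t,y_t\rangle\le\mathbb E\sum_t\langle u,\bar y_t-a_t\rangle+\mathcal R(u)-\min\mathcal R+\frac{2\eta V}\epsilon+3K.\tag{5}$$
The part $\mathbf 1/(KT)$ of $u$ contributes at most $1$ to the first sum on the right. For arm $j$,
$$\bar y_{t,j}-y_{t,j}\le(m_{t,j}-y_{t,j}-\alpha)_++(m_{t,j}-y_{t,j}-\beta)_+\mathbb 1\{x_{t,j}<\gamma\}.$$
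The first terms vanish if $\alpha=1$. In general they sum to at most $V/(4\alpha)$, since $(v-\alpha)_+\le v^2/(4\alpha)$. The second terms sum to at most $W_j$, and they all vanish unless arm $j$ receives its bonus $M$. Consequently,
$$\sum_t(\bar y_{t,j}-a_{t,j})\le\sum_ty_{t,j}+\frac V{4\alpha}\mathbb 1\{\alpha<1\}+(W_j-M)_+.$$
The right side is nonnegative, so it also bounds $(1-1/T)$ times the left side. Substituting this and (2) into (5) proves the lemma. ∎

**Proof of Theorem 5.** Steps 1–3 show that, on any sequence of length at most $T$ and variation at most $Q$, Algorithm 3 has regret
$$O\Big(\sqrt{\frac{QT\log K}n}+\min\Big\{\frac{TK}n,\sqrt{\frac{QTK}n}\Big\}+K\log\Big(1+\frac QK\Big)+K\lambda\Big).\tag{6}$$
Here $\mu$ and $i^*$ refer to that sequence. Note that $\lambda\ge1$ and $k_0=O(\log(1+Q/K)+\lambda)$. At most $\log_2T$ epochs begin, and at most $k_0+1+\log_2\log_2T$ of them are full.

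*Step 1: inaccurate medians affect few rounds.* Call a completed epoch $k\ge k_0$ *bad* if $|\hat\mu_{k,i}-\mu_i|>\beta/2$ for some $i$. Let $f_i$ be the fraction of its rounds with $|\ell_{t,i}-\mu_i|>\beta/2$. Then
$$\sum_if_i\le\frac{4Q}{\beta^2\tau_k}\le2^{-k/2}.$$
An inaccurate median requires five inaccurate samples. Under sampling without replacement, five specified samples of arm $i$ are all inaccurate with probability at most $f_i^5$. So epoch $k$ is bad with probability at most $\binom95 2^{-5k/2}$.

Call epoch $k$ *tainted* if some bad epoch $k'$ satisfies $k'<k\le2k'$. The number $H$ of rounds in tainted epochs obeys
$$\mathbb EH\le\sum_{k'\ge1}\binom95 2^{-5k'/2}\cdot9K2^{2k'+1}=O(K).$$

If $k$ is not full, the latest full epoch $k'$ satisfies $k_0\le k'<k<2k'$. If $k'$ is not bad, the set it defines contains $i^*$ and contains only arms with $\Delta_i\le2\beta$. Applying this to $k$ and to $k-1$, and noting that $k\le2(k-1)$, we see that every untainted epoch $k>k_0$ has two properties:

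- (a) $i^*\in S_{k-1}$ and $\hat\mu_{k-1,i^*}\le\mu_{i^*}+\beta/2$.
- (b) If $k$ is not full, then $\Delta_i\le2\beta$ for all $i\in S_k$.

*Step 2: the audits.* Audits in full epochs cost $O(K(k_0+\lambda))$. Audits in tainted epochs cost at most $H$.

The set $S_k$, and whether epoch $k$ is tainted, are determined before that epoch's rounds are assigned. In an untainted epoch that is not full, (b) and Cauchy–Schwarz bound the conditional expected cost of one audit by
$$2\beta+2\sqrt{Q/\tau_k}\le3\beta.$$
This includes a truncated last epoch, where an audit scheduled after the game ends costs nothing. These audits cost at most $27K\beta\log_2T=O(K)$ in total.

*Step 3: the other rounds.* Condition on all the random assignments. Algorithm 2 then faces fixed sequences $y_t,m_t$, so Lemma 4 applies. We have $y_t\ge\ell_t$ coordinatewise. Also $y_{t,i^*}=\ell_{t,i^*}$ outside tainted epochs, by (a) and because $S_{k-1}=[K]$ for $1\le k\le k_0$. The true regret in these rounds thus exceeds the regret on $y$ by at most $H$.

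The squared error of a median is at most the sum of the squared errors of its samples. Hence $\mathbb E\|\hat\mu_k-\mu\|_2^2\le9Q_k/\tau_k$ for a completed epoch, where $Q_k$ is that epoch's share of the variation. Since $\tau_{k+1}=2\tau_k$,
$$\mathbb EV\le2Q+2\sum_k\tau_{k+1}\frac{9Q_k}{\tau_k}\le38Q.$$

Next consider $W_{i^*}$. Epochs $k\le k_0$ contribute at most $18K2^{k_0}$, and tainted epochs at most $H$. By (a), the others contribute at most
$$\sum_t(\mu_{i^*}-\ell_{t,i^*}-\beta/2)_+\le\frac Q{2\beta}\le K2^{k_0}.$$
Thus $(W_{i^*}-M)_+\le H$.

Finally, $\log(1+M/K)=O(k_0)$ and $\beta\log T=1$. Moreover $\alpha K/\epsilon=\min\{K/\epsilon,\sqrt{QK/\epsilon}\}$, and this equals $Q/\alpha$ when $\alpha<1$. Taking expectations in Lemma 4 and adding Step 2 proves (6). This is the required regret bound for $Q\ge\lambda$.

*Step 4: the case $Q<\lambda$.* Put $p=\lceil\lambda\rceil$. Begin with $p$ passes of successive elimination (Even-Dar, Mannor and Mansour, 2006), each of which plays and queries every surviving arm once. After pass $j$, Cauchy–Schwarz places each observed average within $\sqrt{Q/j}$ of its $\mu_i$, with certainty. Discard the arms whose average exceeds the smallest by more than $2\sqrt{Q/j}$.

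Arm $i^*$ always survives, and the survivors of pass $j$ have $\Delta_i\le4\sqrt{Q/j}$. The gaps therefore contribute at most $K+8K\sqrt{Qp}$ to the regret of this phase. The deviations from $\mu$ contribute at most $2\sqrt{KpQ}$.

If rounds remain, let $\delta=\sqrt{Q/p}\le1$ and let $v$ be the smallest final average. Every survivor has $\mu_i\in[v-\delta,v+3\delta]$. Clip the survivors' later losses to $[v-2\delta,v+4\delta]$. An entry changes only if $|\ell_{t,i}-\mu_i|>\delta$, and then by at most $(\ell_{t,i}-\mu_i)^2/\delta$. Clipping thus changes the regret against $i^*$ by at most $2Q/\delta=2\sqrt{Qp}$.

Map the clipping interval affinely onto $[0,1]$. The elimination phase was deterministic, so this produces a fixed sequence, whose variation is at most $Q/(36\delta^2)\le p$. Run Algorithm 3 on it with variation parameter $p$, or play the survivor if there is only one. The regret in the original scale is at most $6\delta$ times (6) with $p$ in place of $Q$. As $\delta\le1$ and $\delta\sqrt p=\sqrt Q$, this is
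$$O\Big(\sqrt{QT\log K/n}+\min\{TK/n,\sqrt{QTK/n}\}+K\sqrt{Q\lambda}\Big).$$

*The budget.* Algorithm 2 uses at most $\epsilon T=n/2$ labels in expectation. Audits and elimination use at most $10K\log_2T$, which is at most $n/2$ when $n\ge20K\log_2T$. When $n=T$, the budget cannot be exceeded. ∎

## Appendix C: Lower Bound Proofs

When comparing sequences, we run the strategy with the same internal randomness on each. Every strategy has worst-case regret at least $1/2$. To see this, choose an arm played in round 1 with probability at most $1/2$, give it constant loss 0, and give the others constant loss 1.

**Proof of Lemma 6.** Fix an arm $i$. Form two sequences by changing its loss to $1/2-\delta$ and to $1/2+\delta$. Make the change on $I$ if $B\le s$, and on all rounds after $s$ otherwise. Each sequence differs from a constant one in $\min\{s,B\}$ rounds, so both lie in $\mathcal V_Q$.

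Let $E$ be the event that the null run does not observe arm $i$ during $I$. On $E$, all three runs agree until the end of $I$. Each round of $I$ then costs $\delta$ in the first sequence if $i_t\ne i$, and $\delta$ in the second if $i_t=i$. No round has negative regret in either sequence. Hence $2G\ge\delta B\,\mathbb P(E)$. ∎

**Proof of Theorem 7.** Put $r=n$ for prediction, and first assume $Q\le T/r$. In either game, some arm $i$ is observed at most $r$ times in expectation on the null sequence. Suppose that the regret on $\mathcal V_Q$ is at most $G=c\,\Phi(r)$, so that $G\ge1/2$. We derive a contradiction for a small absolute constant $c$. Set
$$N=2^{r+1},\qquad\kappa=2^{14}c^2,\qquad P=\frac{2^{14}G^2}Q=\frac{\kappa T\nu^{1/(N-1)}}h,\qquad\theta=\min\Big\{\frac18,\frac T{2P}\Big\}.$$

*The first half of the game.* Let $z_k=P4^k\theta^{2^k}$. Then
$$z_0\le T/2,\qquad z_{k+1}\le z_k/2,\qquad z_k=2^{k+6}G\sqrt{z_{k+1}/Q}.$$
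Call an integer $J\ge1$ *admissible* if $P\theta^{2^J}\ge Q$. For such $J$ and $0\le k<J$, we have $z_{k+1}\ge Q$ and $z_k\ge32$. The interval $(z_{k+1},z_k]$ therefore contains at least $z_k/4$ rounds.

By Lemma 6 with $\delta=\frac12\sqrt{Q/z_{k+1}}$, arm $i$ goes unobserved in this interval with probability at most $2^{-k-2}$. Its expected number of observations up to time $T/2$ is thus at least $J-1/2$. In particular, $r+1$ is not admissible.

If $\theta=T/(2P)$, then $P\theta^N/Q\ge2^{-N}\kappa^{1-N}\ge1$ for $\kappa\le1/4$, which would make $r+1$ admissible. So $\theta=1/8$, and
$$\kappa\nu^{N/(N-1)}/h=P/Q<8^N.$$
Since $h\le N$ and $N\ge4$, this gives $\nu^{1/(N-1)}\le16\kappa^{-1/4}$. Hence
$$P\le16\kappa^{3/4}T/h.\tag{7}$$

Let $J$ be the largest admissible integer, or 0 if there is none. Then $\kappa\nu/h\le P/Q<8^{2^{J+1}}$. Thus $2^\Lambda\le6\cdot2^J+\log_2(2h/\kappa)$, and
$$J\ge\Lambda-\log_2\big(6+\log_2(2h/\kappa)\big).\tag{8}$$

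*The second half.* Let $B=\lceil\max\{P,8G\}\rceil$ and $\delta=\min\{1/2,\sqrt{Q/B}\}$. Then $\delta B\ge4G$. By Lemma 6, arm $i$ is observed in any interval of length $B$ with probability at least $1/2$.

We have $4\le8G=\sqrt{PQ}/16$ and $Q\le T/r\le2T/h$. Together with (7), these give $B\le\kappa^{1/4}T/h$ for small $\kappa$. The second half thus contains at least $h/(4\kappa^{1/4})$ disjoint intervals of length $B$. Adding the two halves and using (8),
$$r\ge\Lambda-\log_2\big(6+\log_2(2h/\kappa)\big)-\frac12+\frac h{8\kappa^{1/4}}.$$
For a small absolute $\kappa$, the right side exceeds $\Lambda+h$ for every $h\ge1$. But $\Lambda+h\ge r+1$, a contradiction.

*Prediction with $Q>T/n$.* Here $\nu<n$ and $\Lambda\le\log_2\log_2(2n)\le n/2$, so $\Phi(n)\le3\sqrt{QT/n}$. A standard two-point argument gives this order, and it is valid for every $Q\le T$.

Let $\sigma=\frac12\sqrt{Q/T}$ and $\zeta=1/(3\sqrt n)$. Give arm 1 loss $1/2$, arm 2 loss $1/2+\sigma X_t$, and all other arms loss 1. The $X_t$ are independent signs with mean $\pm\zeta$ under $\mathbb P_\pm$. Every realization lies in $\mathcal V_Q$.

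By the chain rule, the relative entropy between the two laws of the transcript is at most $n\zeta\log\frac{1+\zeta}{1-\zeta}\le1/3$. Pinsker's inequality bounds their total variation distance by $1/2$. The expected regrets under the two laws therefore sum to at least
$$\sigma\zeta\sum_t\big(\mathbb P_+(i_t\ne1)+\mathbb P_-(i_t=1)\big)\ge\sigma\zeta T/2.$$
Some sequence thus has regret at least $\frac1{24}\sqrt{QT/n}$. ∎

**Proof of Lemma 8.** Consider the constant sequence in which arm 1 has loss $1/2$ and the others have loss $1/2+\delta$. Suppose its regret is below the stated bound. Then some arm $i\ne1$ is played fewer than $(p+1)/2$ times in expectation. With probability at least $1/2$, it is played at most $p$ times.

Let $t_1<t_2<\cdots$ be the times at which $i$ is played, with $t_k=\infty$ if there is no $k$-th play. Put $A=4K(p+1)^2$ and $s_k=A^{2^{k-1}}$. Then $s_{p+1}\le T$ and $s_1\cdots s_j=s_{j+1}/A$.

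When there are at most $p$ plays, there is a least $j\in\{0,\dots,p\}$ with $t_{j+1}>s_{j+1}$. For this $j$, the tuple $(t_1,\dots,t_j)$ has at most $s_1\cdots s_j$ possible values. By the pigeonhole principle, there are a fixed $j\le p$ and a fixed set $U$ of $j$ rounds such that
$$\mathbb P\big(\{t\le s_{j+1}:i_t=i\}=U\big)\ge\frac A{2(p+1)s_{j+1}}.$$

Now lower the loss of arm $i$ to $1/2-\delta$ in every round outside $U$. The new sequence has variation at most $4p\delta^2\le Q$. On the displayed event, the run is unchanged through round $s_{j+1}$.

Against arm $i$, each round in $U$ has regret at least $-\delta$. Each other round has nonnegative regret, and regret at least $\delta$ if $i_t\ne i$. Since $s_{j+1}\ge A$, the expected regret is at least
$$\delta\Big(\frac{A(s_{j+1}-p)}{2(p+1)s_{j+1}}-p\Big)\ge\delta\Big(\frac{A-p}{2(p+1)}-p\Big)\ge\delta K(p+1).\qquad∎$$

**Proof of Lemma 9.** Use the constant sequence $(1/2,1,\dots,1)$. Fix $s=5^ks_0$ with $k<J$, and suppose that some arm $i\ne1$ is unplayed in $(s,5s]$ with probability at least $1/2$. Setting its loss to 0 after round $s$ produces a sequence in $\mathcal V_s$. The regret against $i$ on that sequence is at least $-s/2+\frac12\cdot4s\cdot\frac12=s/2$, contrary to the assumption.

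So each of the $K-1$ suboptimal arms is played in each of the $J$ disjoint windows with probability at least $1/2$. Each such play costs $1/2$. ∎

**Proof of Theorem 10.** It suffices to obtain each term separately. We may assume that $T$ exceeds a large absolute constant, since otherwise all parameters are bounded and the lower bound $1/2$ suffices.

The term $\sqrt{QT/n}$ follows from the two-point argument above, because a bandit strategy can be run with full labels.

For the first term of $\Psi$, apply Theorem 7 with $r=\lceil n/K\rceil\le2n/K$ and variation $Q'=\min\{Q,T/r\}$. The resulting bound is at least a constant times
$$\sqrt{Q'T/r}=\min\{\sqrt{QT/r},\,T/r\}.$$

Lemma 8 with $p=0$ and $\delta=1/2$ gives $\Omega(K)$.

Next take $p=\lfloor\frac14\log_2\log T\rfloor$. As $\log K\le\sqrt{\log T}$ and $T$ is large, we have $p\ge1$ and
$$2^p\log\big(4K(p+1)^2\big)\le\log T.$$
Lemma 8 with $\delta=\frac12\min\{1,\sqrt{Q/p}\}$ gives $\Omega(K\min\{\lambda,\sqrt{Q\lambda}\})$.

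It remains to obtain $K\log(1+Q/K)$. We may assume that $Q/K$ exceeds a large constant, since otherwise this term is $O(K)$. If the worst-case regret is at least $\frac12\sqrt{QK}$, we are done, because $\log(1+x)\le\sqrt x$. Otherwise Lemma 9 applies with $s_0=\lceil\sqrt{QK}\rceil$ and $J=\lfloor\log_5(Q/s_0)\rfloor=\Omega(\log(1+Q/K))$. ∎
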